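# Transient Stability of Optimal Frequency Regulation in Power Grids Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Port-Hamiltonian price-based controllers restore nominal frequency and maximal social welfare when a grid starts near a secure optimal operating point. We prove that deciding which larger disturbances they recover from is PSPACE-hard. The model is the lossless swing network with constant voltages and quadratic costs. The result covers the internal-model-based and primal-dual controllers, with any connected communication graph and polynomially conditioned parameters. More generally, it covers every linear passive frequency controller satisfying a quantitative stability and optimality assumption. We construct worst-case networks with a ball of initial states of inverse-polynomial radius. Either all trajectories from the ball converge to optimal equilibria, almost all of them to the secure one, or all lose synchronism permanently. Hence no efficiently checkable family of stability certificates covers all recovering cases, unless NP = PSPACE. Unconditionally, recovery of an $n$-bus grid can take time $2^{n^{\Omega(1)}}$.

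## I. Introduction

Real-time prices can restore the frequency of a power grid and optimize its dispatch at the same time. Stegink, De Persis and van der Schaft [1] showed that two such pricing schemes are port-Hamiltonian systems, and used the closed-loop energy to prove local convergence. An operator also needs to know whether the grid returns to its optimum after a specified large disturbance.

Convergence results for related controllers include [2]–[5]. They are local or require time-scale separation, except for decentralized integral control [3], which converges globally but does not optimize the dispatch. Regions of attraction in power systems are estimated by energy functions [6], sums of squares [7], families of Lyapunov functions [8] and, recently, cycle-space certificates [9]. They are also measured by sampling [10]. The lossless model has an explicit Hamiltonian, so one might hope for an efficient exact method in that case.

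In this paper we show that such a method would solve every problem in PSPACE. The closest hardness results known to us give NP-hardness for static questions, namely power flow feasibility [11] and the existence of nontrivial stable Kuramoto equilibria [12]. Stability of general polynomial and trigonometric vector fields is also NP-hard [13]. Our result concerns the dynamics of the controlled grid itself, and it holds even though a very lightly loaded secure optimum exists. Unlike NP-hardness, it also rules out short certificates of both recovery and failure, unless NP = PSPACE. One network works simultaneously for all controllers satisfying Assumption 1 below.

The construction draws on several earlier ideas. Computation has been embedded in linkages [14], symmetric neural networks [15], potential wells [16] and Josephson circuits [17]. A weakly driven reversible computation along a valley of the energy is Bennett's picture [18]. Mediator variables are familiar from Hamiltonian complexity [19], and twisted rings from oscillator networks [20]. Our contribution is to build such a valley from ordinary transmission lines, to show by dissipation alone that the controlled grid follows it, and to let the outcome decide whether the grid returns to secure operation.

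Section II presents the model and a dissipation inequality. Section III constructs the parts of the network. Section IV assembles them and proves the main results, and Section V lists open questions.

## II. Preliminaries

### A. Power network model

Consider a connected network of $n$ buses with incidence matrix $D$, line capacities $\gamma_k>0$, voltage angles $\theta$ and line angles $\eta=D^T\theta$. For lossless lines and constant voltages the swing equations are

$$
\dot\theta=\omega,\qquad M\dot\omega=-A\omega-\nabla U(\theta)+u_g-u_d,\qquad U(\theta)=-\sum_k\gamma_k\cos\eta_k. \tag{1}
$$

The matrices $M,A$ are positive diagonal, and $u_g,u_d$ are generation and demand. Convergence of angles is understood modulo $2\pi$ and a common rotation. We add constants to potentials whenever convenient.

### B. Social welfare and price-based controllers

The social welfare
$$b^Tu_d-\tfrac12u_d^TQ_du_d-c^Tu_g-\tfrac12u_g^TQ_gu_g,\qquad Q_g,Q_d\succ0,$$
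is to be maximized subject to $\mathbf 1^T(u_g-u_d)=0$. Let $P$ be the optimal value of $u_g-u_d$. Every $P\perp\mathbf 1$ occurs, for instance with $b=Q_d\mathbf 1$ and $c=-Q_g(\mathbf 1+P)$.

Let $D_c$ be the incidence matrix of a connected communication graph, and put $B_0=Q_g^{-1}+Q_d^{-1}$. The internal-model-based controller of [1] is

$$
\dot\lambda=-D_cD_c^T\lambda-B_0\omega,\qquad u_g=Q_g^{-1}(\lambda-c),\qquad u_d=Q_d^{-1}(b-\lambda). \tag{2}
$$

The primal-dual controller of [1] is

$$
\begin{aligned}
\tau_g\dot u_g&=-Q_gu_g-c+\lambda-\omega,&\tau_v\dot v&=-D_c^T\lambda,\\
\tau_d\dot u_d&=-Q_du_d+b-\lambda+\omega,\qquad&\tau_\lambda\dot\lambda&=D_cv-u_g+u_d.
\end{aligned}\tag{3}
$$

We discard the circulating component of $v$, which is constant and affects nothing. In scaled deviations $z$ from the optimum, both controllers have the port-Hamiltonian form
$$\dot z=(J-R)z-B\omega,\qquad u_g-u_d=P+B^Tz,\qquad J=-J^T,\quad R\succeq0.$$

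We allow any controller of this form. We also allow the capacities and $P$ to be multiplied by a common factor $\sigma\in(0,1]$. With $\xi=(M^{1/2}\omega,z)$ and $C=[M^{-1/2}\ \ 0]$, the closed loop is

$$
\dot\theta=C\xi,\qquad \dot\xi=\mathcal A\xi+\sigma C^T\big(P-\nabla U(\theta)\big), \tag{4}
$$

where
$$\mathcal A=\begin{bmatrix}-M^{-1/2}AM^{-1/2}&M^{-1/2}B^T\\-BM^{-1/2}&J-R\end{bmatrix}.$$

The optimal equilibria form the set $\Omega=\{\xi=0,\ \nabla U=P\}$. An equilibrium is *secure* if all $|\eta_k|<\pi/2$.

**Assumption 1.** For a number $\chi\ge1$:

1. $\|\mathcal A\|,\|C\|\le\chi$, and $\xi^T\mathcal A\xi\le-|C\xi|^2/\chi$ for all $\xi$.
2. $\|(iyI-\mathcal A)^{-1}\|\le\chi$ for all real $y$.
3. $|C\mathcal A^{-1}C^Tq|\ge|q|/\chi$ for all $q\perp\mathbf 1$.

The first item expresses passivity and damping. The second makes the system stable when the lines are removed. The third says, quantitatively, that the controller cannot rest at nominal frequency with a balanced but non-optimal net injection.

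Throughout, $K$ denotes a positive quantity bounded by a fixed polynomial in $n$, the parameter bounds, and the size of the circuit introduced below. It may change from line to line. Constants in $O(\cdot)$ are absolute.

**Lemma 1.** *Suppose the eigenvalues of $M,A,Q_g,Q_d$ and all time constants lie in $[1/\chi_0,\chi_0]$. Then (2) and (3) satisfy Assumption 1 with $\chi$ polynomial in $n$ and $\chi_0$, for every connected communication graph.*

*Proof.* Item 1 is immediate. The positive eigenvalues of $D_cD_c^T$ are at least $n^{-2}$.

For item 2 it suffices to consider $|y|\le2\|\mathcal A\|+1$. Let $|\xi|=1$ and $|(iyI-\mathcal A)\xi|=e\le1$, with all variables denoting deviations. The real part of $\xi^*(iyI-\mathcal A)\xi$ bounds $\omega$ by $K\sqrt e$. For (3) it also bounds $u_g$ and $u_d$. For (2), the frequency equation then bounds $\lambda$. For (3), the $u_g$ equation bounds $\lambda$, and the $\lambda$ equation bounds $D_cv$ and hence $v$. Thus $1\le K\sqrt e$.

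For item 3, let $\mathcal A\xi+C^Tq=0$, so that $q=A\omega-u_g+u_d$. For (2) we have $D_cD_c^T\lambda=-B_0\omega$ and $\mathbf 1^TB_0\lambda=\mathbf 1^TA\omega$. For (3), $\lambda$ is a multiple of $\mathbf 1$, and $u_g-u_d=B_0(\lambda-\omega)$ has zero sum. In both cases $|\lambda|\le K|\omega|$, so $|q|\le K|\omega|$. ∎

### C. A dissipation inequality

We will keep only part of the potential in the Hamiltonian and treat the remaining forces as a disturbance. Let $G(\theta)$ be smooth and invariant under common rotations, with $\|\nabla^2G\|\le K$. Put
$$d=P-\nabla U+\nabla G,\qquad \hat\xi=\xi/\sigma,\qquad \mathcal D=|\hat\xi|^2+|\nabla G|^2.$$

**Lemma 2.** *Under Assumption 1 there is a function $E_G(\theta,\xi)$ such that, along (4),*

$$
G+\tfrac\sigma2|\hat\xi|^2\le E_G\le G+\sigma K\mathcal D,\qquad \dot E_G\le\sigma\big(-\mathcal D/K+K|d|^2\big). \tag{5}
$$

*Proof.* By items 1 and 2, $\mathcal A$ is Hurwitz. Parseval's identity shows that the solution of $\mathcal A^TX+X\mathcal A=-I$ has $\|X\|\le2\chi^3$.

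Set $\hat\omega=C\hat\xi$, $H=G+\frac\sigma2|\hat\xi|^2$ and $\zeta=\hat\xi-\mathcal A^{-1}C^T\nabla G$. Then
$$\dot H\le\sigma\Big(-\frac{|\hat\omega|^2}{2\chi}+\frac\chi2|d|^2\Big),\qquad \dot\zeta=\mathcal A\zeta+C^Td-\sigma\mathcal A^{-1}C^T\nabla^2G\,\hat\omega.$$
Therefore, for a polynomially bounded $K_0$,
$$\tfrac{d}{dt}\zeta^TX\zeta\le-\tfrac12|\zeta|^2+K_0(|\hat\omega|^2+|d|^2).$$
Take $E_G=H+\sigma\zeta^TX\zeta/(4\chi K_0)$. Since $\nabla G\perp\mathbf 1$ and $C\mathcal A^{-1}C^T\nabla G=\hat\omega-C\zeta$, item 3 gives $\mathcal D\le K(|\hat\omega|^2+|\zeta|^2)$. This proves (5). ∎

Suppose $|d|\le\Delta$. Call a time *slow for $G$* if $\mathcal D\le2K^2\Delta^2$, with $K$ from (5). After enlarging $K$,

$$
|\nabla G|\le K\Delta,\qquad E_G\le G+K\Delta^2\qquad\text{at slow times}, \tag{6}
$$

$$
\dot E_G\le-\sigma\Delta^2,\qquad \dot E_G\le-|\nabla G|\,|\dot\theta|/K\qquad\text{at all other times}. \tag{7}
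$$

In particular, any upper bound on $E_G$ that holds initially and at slow times holds throughout.

## III. Computation in the potential energy

### A. Reversible circuits

Consider a circuit of $L$ NOT, CNOT and Toffoli gates on $N$ wires. Each gate flips its target if all its controls, of which there are at most two, equal one. Apply the circuit repeatedly, starting from the zero string. Call it *positive* if some gate eventually flips wire $N$, and *negative* otherwise.

Deciding positivity is PSPACE-hard, by the argument of [21]. For a halting polynomial-space machine, the component of the initial configuration in the undirected configuration graph is a tree with one halting configuration. Send each directed edge to the next outgoing edge, in cyclic order, at its head. This permutation traverses the tree, and both it and its inverse are computable in polynomial time. It therefore has a polynomial-size reversible circuit whose auxiliary wires return to zero [22], [23]. Encode an initial edge as zero, and append gates that flip a fresh wire when the configuration is accepting.

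We interpolate the computation by a continuous path $x:\mathbb R\to\mathbb R^N$ with $x(0)=0$. Divide each interval $[k\pi,(k+1)\pi]$ into $L$ equal windows. In window $g$, the target coordinate of gate $g$ increases linearly by $\pi/2$ if $\sin^2x_j=1$ for all its controls $j$. Otherwise it stays constant, as do all other coordinates.

At the ends of the windows, the numbers $\sin^2x_j$ are the wire values. The orbit of the circuit is periodic, so $x_N\equiv0$ on all of $\mathbb R$ for a negative circuit.

Write $\varphi=(\varphi_0,\varphi')\in\mathbb R\times\mathbb R^N$. The angle $\varphi_0$ will act as a clock.

**Lemma 3.** *There is an absolute $r\in(0,1/100]$ with the following property. One can compute in polynomial time a trigonometric polynomial $f(\varphi)\ge0$, with even frequencies and $f(0)=0$, such that on the tube $|\varphi'-x(\varphi_0)|\le r$,*

$$
\sqrt f\le|\partial_{\varphi'}f|,\qquad|\partial_{\varphi_0}f|\le K\sqrt f, \tag{8}
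$$

*and $f\ge r^2$ on the boundary of the tube. The degree, number of terms and rational coefficients of $f$ are polynomially bounded in $N,L$.*

*Proof.* Let $a_g(\varphi')$ be the product of $\sin^2\varphi_j$ over the controls of gate $g$. Let $b_g(\varphi_0)$ equal $e^{-2iL\varphi_0}-1$ in window $g$ and zero in the other windows. This function is $\pi$-periodic and $2L$-Lipschitz. Define
$$\Phi_j(\varphi)=\operatorname{Im}\Big[e^{4i\varphi_j}\Big(1+\sum_{g\text{ with target }j}a_g(\varphi')\,b_g(\varphi_0)\Big)\Big],\qquad 1\le j\le N.$$

On the path $\varphi'=x(\varphi_0)$ each square bracket equals one. Moreover $\nabla a_g=0$ there for the active gate, since its controls are multiples of $\pi/2$. Thus $\Phi=0$ and $\partial_{\varphi'}\Phi=4I$ on the path. Only one gate is active at a time, so $\|\partial_{\varphi'}\Phi-4I\|\le1$ on a tube of absolute radius $r$.

Now replace each $b_g$ by a $\pi$-periodic rational trigonometric polynomial that vanishes at zero and is uniformly within $r/L$ of $b_g$. Rounded Fejér means of polynomial degree, minus their values at zero, suffice. Afterwards $\Phi(0)=0$, $|\Phi|\le r$ on the path, and $\|\partial_{\varphi'}\Phi-4I\|\le2$ on the tube. Hence $|\Phi|\ge2r-r$ on its boundary, and $f=|\Phi|^2$ has all the stated properties. ∎

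### B. Realization by transmission lines

For $0<\delta\le1$, say that $V(\varphi,s)$ *$\delta$-simulates* $f(\varphi)$ if the following hold on $\{|s|_\infty\le1/4\}$.

- **(a)** $V\ge f+|s|^2/\delta-\delta$.
- **(b)** If $|\partial_sV|\le1/\delta$, then $|V-f|\le\delta$ and $|\partial_\varphi V-\nabla f|\le\delta$.
- **(c)** For each $\varphi$ there is an explicitly given $s$ with $V\le f+\delta$.

Applying the three conditions successively shows that a chain of three $\delta/4$-simulations is a $\delta$-simulation.

**Lemma 4.** *For $f$ as in Lemma 3 there is a graph of polynomial size, with affine coordinates $(\varphi,s)$ for its angles relative to a reference bus, such that the following hold.*

1. *The coordinate change and its inverse have polynomial norm. Neither they nor the graph depend on $\delta$.*
2. *The buses are partitioned into rings of eight. In each ring, bus $k\in\{1,\dots,7\}$ leads bus $0$ by $k\pi/4$ plus a coordinate of $s$. Each $\varphi_j$ is the angle of bus $0$ of a ring.*
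3. *For every $\delta$ there are positive line capacities whose potential $V$ $\delta$-simulates $f$. Their size, their computation time, and a bound $\Lambda\ge1$ on $\nabla V$ and $\nabla^2V$ are polynomial in $N,L,1/\delta$.*

*Proof.* We use a penalty argument twice. Suppose that, on $|s|_\infty\le1/4$,
$$|s|^2/K\le\Pi(s)\le K|s|^2,\qquad|\nabla\Pi(s)|\ge|s|/K.$$
Let $g(\varphi,s)$ have first and second derivatives bounded by $\Lambda_g$. Then $S\Pi+g$ $\delta$-simulates $g(\varphi,0)$ for some $S$ polynomial in $K,\Lambda_g,1/\delta$. Indeed, (a) follows from $g\ge g(\varphi,0)-\Lambda_g|s|$. The hypothesis of (b) gives $|s|\le K(\Lambda_g+1/\delta)/S$, which implies its conclusion. For (c), take $s=0$.

*Step 1: reflections.* Start with the angles $\varphi_j$ and the reference angle $0$. Composing the reflections $\psi\mapsto-\psi$ and $\psi\mapsto2\varphi_j-\psi$ translates by $\pm2\varphi_j$. Each argument $2k^T\varphi$ occurring in $f$ is therefore reached from $0$ by $2|k|_1$ reflections.

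For each reflection of an angle $\psi_b$ about $\psi_c$, introduce a new angle $\psi_a$ and the coordinate $s=\psi_a+\psi_b-2\psi_c$. Replace each argument in $f$ by the last angle of its chain, and add $S_1\sum(1-\cos s)$ with $S_1\ge2$ large. By the penalty argument, the result simulates $f$.

*Step 2: mediators.* We remove each three-angle term $S_1(1-\cos(\psi_a+\psi_b-2\psi_c))$. Introduce four angles $w_\ell$, one for each of
$$\ell=\pm(e^{i\psi_a}-e^{i\psi_b}),\qquad \ell=\pm i(e^{i\psi_a}+e^{i\psi_b}),$$
and replace the term by

$$
2S_1+\frac{S_1}2\sum_\ell\Big[S^2\big(1-\cos(w_\ell-\psi_c)\big)-S\operatorname{Re}(e^{-iw_\ell}\ell)\Big]. \tag{9}
$$

The new coordinates are $s_\ell=w_\ell-\psi_c$. Write $e^{-i\psi_c}\ell=p_\ell+iq_\ell$. Then
$$\sum_\ell p_\ell=0,\qquad\tfrac12\sum_\ell q_\ell^2=2+2\cos(\psi_a+\psi_b-2\psi_c).$$
By the first identity, the sum in (9) equals $\sum_\ell T_\ell$, where, dropping the index,
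$$T=(S^2+Sp)(1-\cos s)-Sq\sin s.$$
By the second, it suffices to show that $T$ simulates $-q^2/2$ to any required accuracy $\delta'$.

Since $s^2\le3(1-\cos s)$ for $|s|\le1/4$,
$$T-\frac{s^2}{\delta'}\ge-\frac{S^2q^2}{2(S^2+Sp-3/\delta')},$$
which gives (a) for large $S$. If $|\partial_sT|\le1/\delta'\le S$, then $s=O(1/S)$ and $S\sin s=q+O(1/(\delta'S))$. Thus $T$ is within $O(1/(\delta'S))$ of $-q^2/2$. Its gradient at fixed $s$ is
$$S(1-\cos s)\nabla p-S\sin s\,\nabla q,$$
which is within $K/(\delta'S)$ of $-q\nabla q$. This gives (b), and $s=q/S$ gives (c). A polynomial $S$ suffices.

*Step 3: rings.* Every nonconstant term now has the form $-\gamma\cos(\psi-\psi'+k\pi/2)$, with $\gamma>0$ and $k\in\{0,1,2,3\}$. Replace each angle $\psi$, including the reference, by a ring of eight buses with line capacity $S_3$. Write their angles as $\psi+j\pi/4+s_j$, with $s_0=0$. Realize the term above by a line from bus $2k$ of the ring of $\psi$ to bus $0$ of the ring of $\psi'$.

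The potential of each ring has a critical point at $s=0$. It is strongly convex for $|s|_\infty\le1/4$, because $\pi/4+1/2<\pi/2$. The penalty argument therefore applies again.

Perform each step with accuracy $\delta/4$. There are only three steps, so all bounds remain polynomial. ∎

### C. A switch

The rings must eventually unwind if the grid is to return to secure operation. This will be triggered by a five-bus cycle carrying a marginally stable loop flow.

Join buses $-2,-1,0,1,2$ consecutively by unit lines, with angle differences $\alpha=(\alpha_1,\dots,\alpha_4)$. Close the cycle by a line of capacity $w=3\sqrt6/8$. Taking $\theta_0=0$, define
$$F(\alpha)=\frac{5\sqrt6}8-\sum_k\cos\alpha_k-w\cos\sum_k\alpha_k,\qquad Z=4+3e^{i\theta_2}+3e^{i\theta_{-2}}.$$
Let $\alpha^*=\arccos(1/\sqrt6)\,\mathbf 1$. From now on $u,v$ denote the local coordinates $\alpha=\alpha^*+u\mathbf 1+v$, with $v\perp\mathbf 1$.

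**Lemma 5.** *For some $c_0>0$, the only critical points of $F$ on the torus with $F\le c_0$ are the nondegenerate global minimum $0$ and the points $\pm\alpha^*$. With $c_1=5\sqrt{30}/3\in(9,10)$,*

$$
F=c_1u^3+\frac{|v|^2}{2\sqrt6}+O(u^4+|u||v|^2+|v|^3),\qquad Z=-4\sqrt5\,u+O(|v|+u^2). \tag{10}
$$

*Proof.* At a critical point, $\sin\alpha_k=-w\sin\sum_l\alpha_l$ for every $k$. Hence $\alpha_k\in\{a,\pi-a\}$ for some $|a|\le\pi/2$. Let $j$ of the angles equal $\pi-a$.

If $j\ge2$, then $F\ge\sqrt6/4$. If $j=1$, then $\sin a=w\sin2a$, so $a=0$ or $\cos a=1/(2w)$. The corresponding values of $F$ are $\sqrt6-2$ and $\sqrt6/36$, both positive.

For $j=0$, put $y=\sqrt6\cos a$. Then
$$\frac d{da}F(a\mathbf 1)=2\sin a\,(y-1)^2(y+2).$$
This identifies the remaining critical points and gives $c_1$. Finally, $F(\alpha^*)=0$, the Hessian of $F$ at $a\mathbf 1$ acts on $\mathbf 1^\perp$ as multiplication by $\cos a$, and $Z(a\mathbf 1)=4+6\cos2a$. Taylor expansion gives (10). ∎

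Differentiating this expansion shows that, near $\alpha^*$,

$$
u^2+|v|=O(|\nabla F|),\qquad|F|=O(|\nabla F|^{3/2}). \tag{11}
$$

The symmetric statement holds near $-\alpha^*$.

## IV. The closed-loop system

Identify the reference bus of Lemma 4 with bus $0$ of the switch. Give every ring bus $i$ the weight $h_i=1$, except that bus $5$ of the ring of $\varphi_N$ has weight $2$. Join each ring bus $i$ to the switch buses $0,2,-2$ by lines of capacities $4h_i\mu^2,3h_i\mu^2,3h_i\mu^2$. Omit the loop at bus $0$ and merge parallel lines.

Let the clock bus inject a small power, which bus $0$ withdraws. With $Y=\sum_jh_je^{i\theta_j}$, summed over the ring buses, the network is described by

$$
U=F(\alpha)-\mu^2\operatorname{Re}(\bar ZY)+\varepsilon V(\varphi,s),\qquad P^T\theta=\varepsilon\kappa^2\varphi_0. \tag{12}
$$

The number of buses does not depend on the small parameters, and neither do the quantities $K$. We first choose an inverse-polynomial $\kappa$ so that $K\kappa$ is sufficiently small for each of the finitely many $K$ below. We then take $V$ and $\Lambda$ from Lemma 4, with

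$$
\delta=\kappa^4,\qquad\mu=\kappa^4/\Lambda,\qquad\varepsilon=\mu^3/\kappa^3. \tag{13}
$$

In particular $\varepsilon\Lambda=\kappa\mu^2$. Let $\theta^0$ be given by $\alpha=\alpha^*$, $\varphi=0$, and the $s$ of property (c).

### A. Stability

**Theorem 1.** *Fix a polynomial $\chi(n)$. From a reversible circuit one can compute in polynomial time a connected network, injections $P\perp\mathbf 1$, angles $\theta^0$ and a number $\nu>0$. All these data are rational, with polynomially bounded numerators and denominators.*

*Take any $\sigma\in(0,1]$, and any inertias, dampings and controller satisfying Assumption 1 with $\chi=\chi(n)$. Let*
$$\mathcal B=\{|\theta-\theta^0|\le\nu,\ |\xi|\le\nu\sqrt\sigma\}.$$
*Then system (4) has the following properties.*

1. *It has a secure optimal equilibrium $(\bar\theta,0)$ with all $|\bar\eta_k|\le1/n$.*
2. *If the circuit is positive, every trajectory from $\mathcal B$ converges to a point of $\Omega$, and Lebesgue-almost every one converges to $(\bar\theta,0)$.*
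3. *If the circuit is negative, there are buses $i,j$ such that every trajectory from $\mathcal B$ satisfies*
$$\liminf_{t\to\infty}\frac{\theta_i(t)-\theta_j(t)}t\ge\sigma\nu.$$

*These conclusions persist if each capacity and injection is changed by at most $\nu$ before scaling by $\sigma$, with the injections kept balanced.*

*Proof.* We treat all data $\tilde U,\tilde P$ within $\mu^4$ of (12), and initial states with $|\theta-\theta^0|\le\mu^4$ and $|\xi|\le\mu^4\sqrt\sigma$. Rounding then gives the statement for a rational $\nu\in[\mu^4/4,\mu^4/2]$.

Put $W=\tilde U-\tilde P^T\theta$. The perturbation of the data changes gradients and Hessians by at most $K\mu^4$. We apply Lemma 2 with the following choices.

| $G$ | Bound on the disturbance | Initial value |
|---|---|---|
| $F$ | $\Delta=K\mu^2$ | $E_F\le K\mu^4$ |
| $U$ | $\Delta=K\varepsilon\kappa^2=K\mu^3/\kappa$ | $E_U\le K\kappa\mu^3$ |
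| $W$ | $d=0$ | finite |

The initial bounds follow from (5), $U(\theta^0)\le\varepsilon\delta=\kappa\mu^3$ and $|\nabla U(\theta^0)|\le K\mu^2$.

*Step 1: the secure equilibrium.* The lines of capacity at least $\mu^2$ connect all buses. On the cube $|\theta_i-\theta_0|\le1/2$ we therefore have $\nabla^2W\succeq(\mu^2/K)I$ on $\mathbf 1^\perp$. Also $|\nabla W(0)|\le K\mu^3/\kappa$. Thus $W$ has exactly one critical point in the cube, at distance at most $K\mu/\kappa$ from zero. This proves assertion 1.

*Step 2: a displaced switch falls.* We claim that there is a polynomially bounded $\varrho\ge3$, independent of $\kappa$, with the following property. If $|\alpha-\alpha^*|$ ever reaches $\varrho\mu$, then from some time on $|\alpha|\le K\mu^2$ modulo $2\pi$.

By (6), (11) and Lemma 5, there is a polynomially bounded $K_1$ such that every slow time for $F$ with $F\le c_0$ is of one of two kinds:

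- $\alpha$ is within $K_1\mu$ of $\pm\alpha^*$, and $|E_F|\le K_1\mu^3$;
- $\alpha$ is near $0$, and $E_F\le F(0)+K_1\mu^4$.

Since $F\le E_F$, continuity and (7) give $E_F\le K_1\mu^3$ for all time.

Take $\varrho>2K_1$. While $|\alpha-\alpha^*|$ passes from $\varrho\mu/2$ to $\varrho\mu$, no time is slow, and $|\nabla F|\ge\varrho^2\mu^2/K$ by (11). By (7), $E_F$ loses at least $\varrho^3\mu^3/K$, with $K$ independent of $\varrho$. Fix $\varrho$ so that this loss exceeds $2K_1\mu^3$.

Now $E_F<-K_1\mu^3$, so only slow times of the second kind can follow. By (7), $E_F$ reaches $F(0)+K_1\mu^4$ in finite time and never exceeds it again. The claim follows. From here on $K$ may depend on $\varrho$.

*Step 3: convergence after the fall.* Suppose that $|\alpha|\le K\mu^2$ from some time on. Then $|Z-10|\le K\mu^2$, and every ring bus $i\ne0$ satisfies

$$
|\partial_{\theta_i}W-10h_i\mu^2\sin(\theta_i-\theta_0)|\le K\kappa\mu^2. \tag{14}
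$$

Fix a smooth $2\pi$-periodic function $\beta$ with $\beta'=1$ within distance $1/2$ of $\pi\mathbb Z$. Apply Lemma 2 to the periodic function
$$G=\tilde U-\sum_i\tilde P_i\,\beta(\theta_i-\theta_0).$$
If all relative angles are within $1/2$ of $\pi\mathbb Z$, then $d=0$. Otherwise (14) gives $|\nabla G|\ge\mu^2$, whereas $|d|\le K\mu^3/\kappa$. In both cases $\dot E_G\le-\sigma\mathcal D/K$. Hence $\xi$ is bounded, and by the invariance principle on the torus the trajectory approaches $\Omega$.

At any limit point, (14) puts each ring angle within $K\kappa$ of $0$ or $\pi$, relative to bus $0$. The $\alpha$-block of $\nabla^2W$ is uniformly positive definite, and the off-diagonal blocks have norm at most $K\mu^2$. The Schur complement is therefore within $K\kappa\mu^2$ of $\mu^2\operatorname{diag}(\pm10h_i)$. These equilibria are thus nondegenerate and finite in number, and the trajectory converges to one of them. If all signs are positive, it is $\bar\theta$ by Step 1.

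At any of the others the Hessian is indefinite. The proof of Lemma 2 applies to the linearized system and gives a strictly decreasing quadratic form. So the linearization, taken modulo rotation, has no imaginary eigenvalue. It is not asymptotically stable, since its quadratic Hamiltonian is nonincreasing and takes negative values. The equilibrium is therefore a hyperbolic saddle, and its stable manifold has measure zero.

Assertion 2 thus reduces to showing that the switch is displaced by $\varrho\mu$.

*Step 4: computation before the fall.* Define
$$\mathcal T=\{|\varphi'-x(\varphi_0)|\le r,\ |s|\le\kappa\},\qquad\mathcal R=\{(\varphi,s)\in\mathcal T,\ |\alpha-\alpha^*|\le\varrho\mu\}.$$
By (a) and (c), the trajectory starts in the interior of $\mathcal R$. In $\mathcal R$ we have $|Z|\le K\mu$ and $F\ge-K\mu^3$. Hence

$$
U\ge\varepsilon V-K\mu^3,\qquad|\partial_{(\varphi,s)}U-\varepsilon\nabla V|\le K\mu^3=K\varepsilon\kappa^3. \tag{15}
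$$

At a slow time for $U$ in $\mathcal R$, (6) and (15) give $|\nabla V|\le K\kappa^2$. Property (b) and (8) yield $f\le K\kappa^4$, and so

$$
\varepsilon V\le K\varepsilon\kappa^4=K\kappa\mu^3. \tag{16}
$$

At such a time also $|\nabla F|\le K\mu^2$, so $|F|\le K\mu^3$ by (11). Thus $E_U\le K\mu^3$ at slow times. Together with (15) and $V\ge-\delta$, this gives

$$
|E_U|\le K\mu^3\quad\text{as long as the trajectory stays in }\mathcal R. \tag{17}
$$

On $\partial\mathcal T$, property (a) and Lemma 3 give $V\ge r^2/2$. Since $\varepsilon=\mu^3/\kappa^3$, this is incompatible with (15) and (17). The trajectory can therefore leave $\mathcal R$ only by displacing the switch.

Next, $|\nabla W|>\mu^3$ throughout $\mathcal R$. Otherwise (15) and (b) would give
$$|\partial_{\varphi'}f|\le K\kappa^3,\qquad|\partial_{\varphi_0}f-\kappa^2|\le K\kappa^3,$$
and (8) would imply $\kappa^2\le K\kappa^3$, which is false.

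If the trajectory stays in $\mathcal R$ forever, then $\dot E_W\le-\sigma\mu^6/K$. The potential $\tilde U$ is bounded. Since $x$ is $L/2$-Lipschitz, we have in $\mathcal R$
$$|\tilde P^T\theta-\varepsilon\kappa^2\varphi_0|\le K\mu^4(1+|\varphi_0|).$$
From $W\le E_W$ we conclude that

$$
\liminf_{t\to\infty}\varphi_0(t)/t\ge\sigma\kappa\mu^3/K\ge\sigma\mu^4. \tag{18}
$$

*Step 5: the switch holds while $x_N=0$.* The eighth roots of unity sum to zero, so in $\mathcal T$
$$|Y-e^{i(\varphi_N+5\pi/4)}|\le K\kappa.$$
Put $m=4\sqrt5\operatorname{Re}Y$ and $F_1=F-\mu^2\operatorname{Re}(\bar ZY)$. By (10), in $\mathcal R$,

$$
\begin{aligned}
F_1&=c_1u^3+m\mu^2u+\frac{|v|^2}{2\sqrt6}+O\big(u^4+|u||v|^2+|v|^3+\mu^2|v|+\mu^2u^2\big),\\
\partial_uU&=3c_1u^2+m\mu^2+O\big(|u|^3+|v|^2+\mu^2|u|+\mu^2|v|\big),\\
\partial_vU&=v/\sqrt6+O\big(|u||v|+|v|^2+\mu^2\big).
\end{aligned}\tag{19}
$$

As long as $x_N(\varphi_0)=0$, we have $m\in[-7,-6]$. Consider the box $-\mu/4\le u\le\mu$, $|v|\le\mu$. It contains the initial switch state and lies within distance $3\mu$ of $\alpha^*$. The first line of (19) gives $F_1\ge\mu^3$ on its boundary, and therefore $U\ge\mu^3/2$ there.

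At a slow time for $U$ inside the box, (19) gives $v=O(\mu^2)$ and $|3c_1u^2+m\mu^2|\le K\kappa\mu^2$. Thus $|u|>\mu/4$, which forces $u>0$ and then $F_1<0$. By (6) and (16), $E_U\le K\kappa\mu^3$ at these times, and hence throughout.

The boundary of the box is therefore never reached, and the trajectory stays in $\mathcal R$ as long as $x_N(\varphi_0)=0$. For a negative circuit this is forever, and (18) proves assertion 3.

*Step 6: a positive circuit releases the switch.* Suppose the circuit is positive and the trajectory never leaves $\mathcal R$. By (18), the clock crosses the first window in which $x_N$ rises from $0$ to $\pi/2$. On the last part of that window, of length $2r/L$, we have $|\varphi_N-\pi/2|\le2r$ and hence $m\ge6$.

By (19), on this part either $|\partial_vU|\ge\mu^2$, or $v=O(\mu^2)$ and $\partial_uU\ge5\mu^2$. Thus $|\nabla U|\ge\mu^2/K$, and no time is slow for $U$. By (7), the crossing lowers $E_U$ by at least $\mu^2/K$. This contradicts (17).

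The trajectory therefore leaves $\mathcal R$, and by Step 4 it does so by displacing the switch. Steps 2 and 3 prove assertion 2. ∎

### B. Recovery from a disturbance

The state $\theta^0$ can be reached from normal operation. Model a short disturbance by a balanced power impulse $q$, which may act on all buses. It moves the grid from rest at $(\bar\theta,0)$ to $(\bar\theta,C^Tq)$. Thus $M\omega(0)=q$, while angles and prices are unchanged.

**Theorem 2.** *Fix either controller (2) or (3), with $M=Q_g=Q_d=I$, $A=2I$, unit time constants and $D_c=D$. Consider instances consisting of a network with a secure optimum, utility coefficients, an impulse $q$, and a ball of inverse-polynomial radius around the resulting state. It is PSPACE-hard to distinguish the following cases.*

- *Every trajectory from the ball converges to $\Omega$, and almost every one returns to the secure optimum.*
- *Every trajectory from the ball has two buses whose angle difference grows at least linearly in time.*

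*The same holds for any polynomial-time computable choice of parameters and controller satisfying Assumption 1 with polynomial $\chi(n)$.*

*Proof.* Use Theorem 1 with $\sigma=\nu^3$, and choose $b,c$ so that the optimal injection is $\sigma P$. Put $G_0=-C\mathcal A^{-1}C^T$. For $q\perp\mathbf 1$, Assumption 1 gives
$$q^TG_0q\ge|G_0q|^2/\chi\ge|q|^2/\chi^3.$$
Hence there is a balanced $q$, with $|q|\le K$, such that $G_0q=\theta^0-\bar\theta$ modulo $\mathbf 1$. Both $\bar\theta$ and $q$ can be computed to accuracy $\sigma$ in polynomial time, the former by the strong convexity in Step 1.

Along (4),
$$\Big|\frac d{dt}\big(\theta-C\mathcal A^{-1}\xi\big)\Big|\le K\sigma,\qquad|\xi(t)|\le Ke^{-t/K}|\xi(0)|+K\sigma.$$
Start within distance $K\sigma$ of $(\bar\theta,C^Tq)$. At a time $T=K\log(1/\sigma)$ we then have, modulo rotation,
$$|\xi(T)|\le K\sigma\le\nu\sqrt\sigma,\qquad|\theta(T)-\theta^0|\le K\sigma\log(1/\sigma)\le\nu.$$
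The state at time $T$ lies in $\mathcal B$. The time-$T$ map is a diffeomorphism and so preserves null sets. Theorem 1 and Lemma 1 complete the reduction. ∎

In particular, it is PSPACE-hard to tell whether the probability of recovery from a uniformly random state in the ball is zero or one.

**Corollary 1.** *Unless NP = PSPACE, no sound system of polynomial-length, polynomial-time checkable certificates proves recovery for all instances of the first case in Theorem 2. The same holds for proving loss of synchronism in the second case.*

*Proof.* Such certificates would place circuit positivity or its complement in NP. Both problems are PSPACE-hard. ∎

**Corollary 2.** *There is an absolute $a>0$ such that, for arbitrarily large $n$, a network from Theorem 1 has the following property for all controllers covered there. Almost every trajectory from $\mathcal B$ converges to the secure optimum, but along each of them some line angle exceeds one radian until time $2^{n^a}$.*

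*Proof.* Use a $k$-bit counter that flips wire $N$ when it reaches $2^{k-1}$. The circuit is positive and $n$ is polynomial in $k$. By Step 5, the trajectory stays in $\mathcal R$ until $|\varphi_0|\ge2^{k-2}$. There the angles $\alpha_j$ are close to $\arccos(1/\sqrt6)>1$. Moreover $|\dot\varphi_0|\le K$, by (5), (15) and (17). The stay therefore lasts at least $2^{k-2}/K$. ∎

### Comparison of controllers

Controllers (2) and (3) treat price differences differently, but on these networks they have the same outcome. Retuning the gains within the prescribed bounds, or changing the communication graph, does not alter it.

**Remark 1.** Item 3 of Assumption 1 cannot be dropped. Decentralized integral control, $\dot z=-\omega$, satisfies items 1 and 2 and restores the frequency from every initial state [3]. It has $G_0=0$, and can therefore settle at a non-optimal dispatch.

## V. Conclusions and future research

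The port-Hamiltonian structure gives a short proof of local stability for optimal frequency regulation. We have shown that the same dissipation property makes the grid follow an arbitrary space-bounded computation encoded in its lines. Deciding recovery is consequently PSPACE-hard for both controllers of [1], and for the wider linear passive class of Assumption 1. Unless NP = PSPACE, every direct method with efficiently checkable certificates of polynomial size must be conservative on some networks.

### Future research

Our networks are synthetic. They have buses of high degree and capacities spread over a polynomial range, and the impulse acts on many buses. We do not know whether hardness persists for planar grids of bounded degree with comparable lines, or for a single line fault. We prove no upper bound, and do not know whether the exact recovery problem is decidable. It also remains to identify classes of meshed networks for which recovery can be decided efficiently.
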